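# Sound and Rate-Optimal Runtime Verification for LTL in Stochastic Systems with Bounded Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

A runtime monitor reads an execution step by step and reports whether it satisfies a specification. For many properties of Linear Temporal Logic (LTL), no prefix settles this question. Esparza and Fischer showed that an eventually correct verdict and a diverging confidence score are still available if the system is a fully observable finite Markov chain with a known lower bound $p$ on its transition probabilities.

We strengthen this result and weaken its hypotheses. Our monitor knows $p$ and a bound $k$ on the number of states that share an observation. Its score is *sound*, even on infinite chains: the probability of ever giving a wrong verdict with confidence at least $K$ is at most $1/K$. On almost every run that visits finitely many states, the verdict is eventually correct and the confidence grows exponentially, at a rate bounded below independently of the formula. Provided that unseen observations can carry any label, no sound monitor is asymptotically better on these runs by more than a polynomial factor. For $k=1$ we determine the rate exactly. It is never below that of the earlier score, and can exceed it by a factor triply exponential in the length of the formula.

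## 1 Introduction

Runtime verification judges the execution that a system is currently performing. The classical LTL monitors of Bauer, Leucker and Schallhart [2] commit to a verdict when they have read a *good* or *bad* prefix, that is, one whose extensions all satisfy or all violate the formula. On a formula such as $\mathbf{FG}\,P$ they never commit.

Esparza and Fischer [6] obtain more when the system is an unknown finite Markov chain whose transitions have probability at least $p$. Their monitor follows the product of the chain with a deterministic Rabin automaton and reads a verdict off the bottom component of the graph seen so far. It attaches the score
$$\gamma(\pi)=(1-p)^{-m_\pi},$$
where $m_\pi$ is the least number of times that the trace $\pi$ has left a state of this component. The score is derived as a lower bound on a likelihood ratio. Almost surely, the verdict is eventually correct and the score diverges.

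Three questions remain. First, can the score bound the probability of an error? The score $\gamma$ does not (Example 1). Second, how fast can such a score grow? Third, what survives if states are only partially observable, or if the chain is infinite? The last two directions are proposed in [6]. We answer the questions for countable chains in which every observation hides a bounded number of states.

**Our setting.** A state is a pair $(o,i)$ of a visible *observation* $o$ and a hidden value $i\in\{1,\dots,k\}$. The observation determines which atomic propositions hold. The monitor knows $p$ and $k$, but neither the chain nor its size. One may think of a program of which all but $\log_2 k$ bits are logged. Finite chains with $k=1$ form the setting of [6]. For the optimality results we assume that each available label is carried by infinitely many potential observations.

**Verdict.** Under partial observation, a single most likely chain need not determine the fate of the run. We therefore compute one likelihood for each of the two outcomes: the largest probability of generating the trace *and ending in a state from which that outcome is still possible*. The verdict is the outcome with the larger likelihood.

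**Confidence.** The score is the ratio of the two likelihoods, divided by an explicit penalty. Our main result is the following.

> Fix an LTL formula and the bounds $p$ and $k$. In every countable chain that respects these bounds:
>
> 1. The monitor is *sound*: with probability at least $1-1/K$, all verdicts given with confidence at least $K$ are correct (Theorem 1).
> 2. On almost every run that visits finitely many states, the verdict is eventually correct and the confidence grows at least exponentially. The rate has a positive lower bound that does not depend on the formula (Theorems 2 and 3). For $k=1$ there is an exact expression for it (Theorem 4).
> 3. Take any other sound monitor. On almost every run that visits finitely many states, its confidence is eventually at most a polynomial multiple of ours. On almost every other run, its confidence stays bounded, unless the run has a good or bad prefix (Theorem 5).

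After a good or bad prefix our confidence is infinite. So, up to null sets, it diverges wherever the confidence of any given sound monitor does. Neither $p$ nor $k$ can be dispensed with (Proposition 1).

The gain is large already in the setting of [6]. On a four-state chain, there are formulas of length $O(m)$ for which our rate is a constant, while the rate of $\gamma$ is at most $(3/4)^{2^{2^m-1}}$ for every choice of automaton (Theorem 6).

The optimality is asymptotic, and the degree of the polynomial is quadratic in $kd$, where $d$ is the number of observations seen. The monitor runs in time polynomial in the trace and the automaton for $k=1$. For $k\ge2$ our algorithm is exponential in $(kd)^2$.

**Related work.** Besides [6], the closest work is that of Daca et al. [4]. For fully observable finite chains they detect, with a prescribed error probability, that a run has explored a bottom component of the product. An error guarantee in that case is thus due to them. Their rule must see every state of the component, and so it also suffers the triply exponential delay of Section 7. Restart monitors based on the same idea appear in [8]. Esparza and Grande [7] construct restart strategies under partial observation without any bound on the chain. Their test on the second half of the trace can serve as an eventually correct verdict, but it carries no confidence. The monitors for hidden Markov chains in [5, 9, 10] are given the candidate models.

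Our statistical tools have well-known origins. Dividing by a maximum likelihood over the null hypothesis is the principle of universal inference [18], and our penalty bounds a sum of maximum likelihoods of the kind studied by Shtarkov [16]. Sethi et al. [15] give asymptotically optimal sequential tests for fully observable ergodic chains on a known state space. The rate in Theorem 4 is a stationary-weighted divergence like theirs. Kurečka et al. [12] give anytime-valid monitors for conformance to a robust model. These works test a fixed hypothesis about the model. Our verdict concerns the future of the individual run, in a chain with unknown state space that may have both good and bad runs.

## 2 Preliminaries and setting

**Traces and automata.** Let $\Omega$ be a countable set of *observations*, each labelled by a letter of a finite alphabet $\Sigma\subseteq 2^{AP}$. We assume that every letter of $\Sigma$ labels infinitely many observations. A *trace* is a nonempty finite word $\pi=o_1\cdots o_n$ over $\Omega$. We write $O(\pi)$ for its set of observations, and $T_{O,n}$ for the set of traces of length $n$ with $O(\pi)=O$.

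Fix an LTL formula $\varphi$ and a deterministic Rabin automaton (DRA) $\mathcal A=(Q,\Sigma,\delta,q_0,\mathit{Acc})$ for it [1]. The automaton reads observations and states through their labels. The *outcome* of an infinite word from $q$ is $\mathsf{true}$ if the word is accepted from $q$, and $\mathsf{false}$ otherwise. It depends only on the set of automaton states visited infinitely often. If $q$ is not mentioned, it is $q_0$. A trace is *decisive* if all its infinite extensions have the same outcome. The *pair* at position $i$ of a word is $(q,o_i)$, where $q$ is the state of $\mathcal A$ just before reading $o_i$.

**Systems.** Fix an integer $k\ge1$ and a rational $p\in(0,1)$ with denominator $b\ge2$. Put $[k]=\{1,\dots,k\}$. A *system* is a finite or infinite Markov chain $M$ with states in $\Omega\times[k]$ whose nonzero transition probabilities $M(s,t)$ are at least $p$. Each state then has at most $1/p\le b$ successors.

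The trace of a path is its sequence of observations, and $\pi_n$ is the trace of the first $n$ states of a run. We write $\Pr_M[\pi]$ for the probability that the observations begin with $\pi$, and $\Pr_M[\pi,v]$ for the probability that, in addition, the run has outcome $v$. Our theorems hold for arbitrary initial distributions. By conditioning, it suffices to prove them for systems with one initial state, and we assume this in the proofs.

**Products and bottom components.** The product $\mathcal A\otimes M$ moves from $(q,s)$ to $(\delta(q,s),t)$ with probability $M(s,t)$. We abbreviate "bottom strongly connected component" to BSCC. The outcome of a finite BSCC of the product is that of the runs visiting exactly its states infinitely often.

A run is *bounded* if it visits finitely many states, and *undecided* if no $\pi_n$ is decisive. Almost surely, a state that is visited infinitely often has each of its transitions taken infinitely often. Hence almost every bounded run enters a finite BSCC of $M$, and also one of $\mathcal A\otimes M$. By the ergodic theorem [14], every finite path of that BSCC then almost surely occurs with a positive limiting frequency. A state $s$ has as frequency its stationary probability $f(s)$, and a transition $(s,t)$ has frequency $f(s)M(s,t)$.

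**Monitors.** A *monitor* $(\nu,c)$ maps each trace to a verdict $\nu(\pi)\in\{\mathsf{true},\mathsf{false}\}$ and a confidence $c(\pi)\in[0,\infty]$. Its *rate* on a run is $\liminf_n\frac1n\ln c(\pi_n)$.

**Definition 1.** A run has an *error at level $K$* if, for some $n$, we have $c(\pi_n)\ge K$ and $\nu(\pi_n)$ differs from the outcome of the run. A monitor is *sound* if, in every system and for every real $K\ge1$, an error at level $K$ has probability at most $1/K$. It is *sound for finite systems* if this holds in every finite system.

**Example 1 (Running example).** Let $\varphi=\mathbf{FG}\,P$ over $\Sigma=2^{\{P\}}$, with the two-state DRA that remembers whether the last letter contained $P$. Take $k=1$ and $p=1/2$. Consider states $s_1,\dots,s_j$ satisfying $P$, each of which loops or advances with probability $1/2$, followed by an absorbing state violating $P$. Almost every run violates $\varphi$.

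If some $s_i$ with $i\geq 2$ loops $m$ times, the monitor of [6] answers $\mathsf{true}$ with score $2^m$. This happens with probability $1-(1-2^{-m})^{j-1}$, which tends to $1$ as $j$ grows. So $\gamma$ is not sound in our sense, nor is this claimed in [6]. The accumulation of false candidates was already noted in [4].

## 3 Computing the verdict

We first reduce the unknown system to a finite object (Section 3.1) and then define the verdict (Section 3.2).

### 3.1 Fragments

A fragment describes the states behind a given finite set of observations. Everything else is collapsed into one state $\bot$.

**Definition 2.** Let $O\subseteq\Omega$ be finite and nonempty. A *fragment over $O$* is a Markov chain $F$ on $(O\times[k])\cup\{\bot\}$ that has one initial state in $O\times[k]$, in which $\bot$ is absorbing, and whose nonzero transition probabilities are at least $p$. In $\mathcal A\otimes F$ the states $(q,\bot)$ are absorbing.

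An outcome $v$ is *possible* at a state of $\mathcal A\otimes F$ if this state can reach a *witness* for $v$, which is either

- a BSCC without $\bot$ that has outcome $v$, or
- a state $(q,\bot)$ such that some word has outcome $v$ from $q$.

Which outcomes are possible depends only on the graph of $F$.

**Definition 3.** For a trace $\pi$ over $O$, let $\mathcal L_v(F,\pi)$ be the total probability of the initial paths of $\mathcal A\otimes F$ that have trace $\pi$ and end in a state at which $v$ is possible. The *likelihood of $v$* is
$$\mathcal L_v(\pi)=\max\{\mathcal L_v(F,\pi): F\text{ is a fragment over }O(\pi)\}.$$

The maximum exists because there are finitely many graphs, each with a compact set of admissible probabilities.

We can pass between systems and fragments in both directions. Let $M$ be a system whose initial observation is in $O$. The fragment $M|_O$ redirects to $\bot$ all transitions that leave $O\times[k]$. Elements of $O\times[k]$ that are not states of $M$ move to $\bot$.

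For the other direction, fix a finite set $W\subseteq\Sigma^\omega$ of ultimately periodic words such that, whenever some word has outcome $v$ from $q$, some word of $W$ does. It exists because every nonempty $\omega$-regular language contains an ultimately periodic word. For $w\in W$, the finite system $F^w$ is obtained from $F$ by replacing $\bot$ with a deterministic lasso of fresh observations whose labels spell $w$.

**Lemma 1.** Let $\pi$ be a trace, $O=O(\pi)$, and $v$ an outcome.

(a) Every system $M$ satisfies $\Pr_M[\pi,v]\le\mathcal L_v(\pi)$. In particular, $\Pr_M[\pi]\le\mathcal L_{\mathsf{true}}(\pi)+\mathcal L_{\mathsf{false}}(\pi)$.

(b) Every fragment $F$ over $O$ satisfies $\mathcal L_v(F,\pi)\le p^{-k|O||Q|}\sum_{w\in W}\Pr_{F^w}[\pi,v]$.

*Proof.* (a) We may assume $\Pr_M[\pi]>0$. The initial paths with trace $\pi$ have the same probabilities in $M$ and in $M|_O$. Almost every continuation of such a path either leaves $O\times[k]$, or enters a BSCC of $\mathcal A\otimes M|_O$ without $\bot$ and visits all its states infinitely often. In both cases its outcome is possible at the last state of the path. Thus $\Pr_M[\pi,v]\le\mathcal L_v(M|_O,\pi)$.

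(b) If $v$ is possible at a state, a shortest path to a witness has at most $k|O||Q|$ transitions. After following it, $F^w$ has outcome $v$ almost surely. This holds for every $w\in W$ if the witness is a BSCC without $\bot$, and for a suitable $w\in W$ otherwise. ∎

For fixed $O$, polynomially many fragments suffice to approximate all likelihoods. Here and below, $e$ is Euler's number.

**Lemma 2.** Let $N=k|O|$, and let $\mathcal F_{O,n}$ be the set of fragments over $O$ whose probabilities are multiples of $1/(bn)$. Then $|\mathcal F_{O,n}|\le N(bn+1)^{N^2}$, and for all $v$ and all $\pi\in T_{O,n}$,
$$\mathcal L_v(\pi)\le e\max_{F\in\mathcal F_{O,n}}\mathcal L_v(F,\pi).$$

*Proof.* A fragment is determined by its initial state and $N^2$ probabilities, which gives the count. Given any fragment, round every probability up or down to a multiple of $1/(bn)$ so that each row still sums to $1$. Since $0$ and $p$ are such multiples, the result is a fragment with the same graph. Every old probability is at most $1+1/(bnp)\le1+1/n$ times the new one. Finally, $(1+1/n)^n\le e$. ∎

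### 3.2 The verdict

**Definition 4.** The *verdict* $\nu(\pi)$ is the outcome $v$ with the larger likelihood $\mathcal L_v(\pi)$, and $\mathsf{true}$ in case of a tie.

**Example 2.** Take the formula of Example 1, $k=1$, $p\le1/2$ and $\pi=o^n$, where $o$ satisfies $P$ and $n\ge2$. The outcome $\mathsf{false}$ is possible exactly if $o$ has a transition to $\bot$. So $\mathcal L_{\mathsf{true}}(\pi)=1$ and $\mathcal L_{\mathsf{false}}(\pi)=(1-p)^{n-1}$, and the verdict is $\mathsf{true}$.

**Remark 1.** The ratio in [6] compares with the full likelihood of every chain in which the verdict fails with positive conditional probability. This does not work for $k=2$. In Example 2, let $(o,1)$ be absorbing, and let $(o,2)$ loop with probability $1/2$ and otherwise enter a sink violating $P$. Give $(o,2)$ initial probability $\varepsilon$ and $(o,1)$ the rest. This chain generates $o^n$ with probability at least $1-\varepsilon$ and can still violate $\varphi$ afterwards. The ratio would thus equal $1$ for all $n$. Definition 3 avoids this by counting only the paths on which failure remains possible.

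## 4 Computing the confidence score

**Definition 5.** Let $\pi$ have length $n$, and let $N=k|O(\pi)|$. We put
$$\Lambda(\pi)=\frac{\mathcal L_{\nu(\pi)}(\pi)}{\mathcal L_{\neg\nu(\pi)}(\pi)},\qquad c(\pi)=\frac{\Lambda(\pi)}{(bn+1)^{2N^2+3}},$$
with $\Lambda(\pi)=\infty$ if its denominator is zero.

From now on $(\nu,c)$ denotes this monitor. Every outcome that is possible after $\pi$ is the outcome of an extension of $\pi$. Hence on a decisive trace of positive probability the verdict is correct and $c(\pi)=\infty$, in agreement with [2].

### 4.1 Soundness

**Theorem 1.** The monitor $(\nu,c)$ is sound.

*Proof.* Fix $M$ and $K$. Let $\pi\in T_{O,n}$, $d=|O|$ and $N=kd$. If $c(\pi)\ge K$, then Lemma 1(a) gives
$$\Pr\nolimits_M[\pi,\neg\nu(\pi)]\le\mathcal L_{\neg\nu(\pi)}(\pi)\le\frac{\mathcal L_{\nu(\pi)}(\pi)}{K(bn+1)^{2N^2+3}}.$$
In each fragment the traces of length $n$ have total probability at most $1$. So, by Lemma 2,
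$$\sum_{\pi\in T_{O,n}}\mathcal L_{\nu(\pi)}(\pi)\le eN(bn+1)^{N^2}.$$

Next we count the sets $O$ of size $d$ that arise from traces of $M$. List the observations in order of first appearance. The first is fixed. Each later one belongs to one of the at most $b$ successors of one of at most $N$ states with earlier observations. So there are at most $(Nb)^{d-1}$ such sets. Moreover,
$$N(Nb)^{d-1}\le(Nb)^N\le(bn+1)^{N^2},$$
because $Nb\le(1+b)^N$. Summing over all traces of $M$, an error at level $K$ has probability at most
$$\frac1K\sum_{n\ge1}\sum_{d=1}^n\frac{e}{(bn+1)^3}\le\frac{e}{8K}\sum_{n\ge1}\frac1{n^2}<\frac1K.\qquad∎$$

### 4.2 Growth of the confidence

To show that the score grows, it is enough to find a pattern that the run exhibits and that no fragment is likely to produce while keeping the wrong outcome possible.

**Lemma 3.** Let $O$ be finite, $v$ an outcome, $\alpha,r>0$, and $E_n\subseteq T_{O,n}$. Suppose that, for all $n$ and all fragments $F$ over $O$,
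$$\sum_{\pi\in E_n}\mathcal L_{\neg v}(F,\pi)\le\alpha e^{-rn}.$$
Then, in every system, on almost every run with $\pi_n\in E_n$ for all large $n$, the verdict is eventually $v$ and the rate is at least $r$.

*Proof.* Put $\varepsilon_n=e\alpha|\mathcal F_{O,n}|e^{-rn}$. By Lemma 2, $\sum_{\pi\in E_n}\mathcal L_{\neg v}(\pi)\le\varepsilon_n$. Hence the traces in $E_n$ with $\mathcal L_{\neg v}(\pi)>n^2\varepsilon_n\Pr_M[\pi]$ have total probability at most $n^{-2}$. By the Borel–Cantelli lemma and Lemma 1(a), almost every run under consideration eventually satisfies
$$\mathcal L_{\neg v}(\pi_n)\le n^2\varepsilon_n\big(\mathcal L_v(\pi_n)+\mathcal L_{\neg v}(\pi_n)\big).$$
The sum in parentheses is positive, so $\mathcal L_v(\pi_n)/\mathcal L_{\neg v}(\pi_n)\ge1/(n^2\varepsilon_n)-1$. Both $|\mathcal F_{O,n}|$ and the penalty in Definition 5 are polynomially bounded in $n$. The claim follows. ∎

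We apply the lemma to countably many choices of parameters at once. The parameters may therefore be chosen depending on the run.

**Theorem 2.** In every system, on almost every bounded run, the verdict is eventually correct and the rate is at least
$$\frac{f_C}{k}\,\ln\frac1{1-p^{(k-1)|C|+1}}.$$
Here $C\subseteq Q\times\Omega$ is the set of pairs that occur infinitely often, and $f_C>0$ is the least of their limiting frequencies.

*Proof.* Fix a finite $O$, a nonempty $C\subseteq Q\times O$, an integer $n_0$, and rationals $a>0$ and $\theta\in(0,1)$. Put $h=(k-1)|C|$. Let $v$ be the outcome determined by the set of automaton states in $C$. Let $E_n$ consist of the traces in $T_{O,n}$ such that

1. all pairs from position $n_0$ on belong to $C$;
2. each pair of $C$ occurs at least $an$ times at positions in $[n_0,\theta n]$;
3. each pair of $C$ occurs at some position after $\theta n$.

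Let $F$ be a fragment over $O$. A product state $(q,(o,i))$ lies *over* the pair $(q,o)$. Let $Z$ contain the states of $\mathcal A\otimes F$ that lie over no pair of $C$, including all $(q,\bot)$. Let $Z$ also contain all states of those BSCCs that miss some pair of $C$.

Consider a path counted in $\mathcal L_{\neg v}(F,\pi)$ for some $\pi\in E_n$. By conditions 1 and 3, it avoids $Z$ at the positions in $[n_0,\theta n]$. Every witness for $\neg v$ meets $Z$, since a BSCC whose set of pairs is exactly $C$ has outcome $v$. So every state of the path can reach $Z$.

By condition 2, we can select over each pair of $C$ a state that the path visits at least $an/k$ times in $[n_0,\theta n]$. Let $x$ be a selected state closest to $Z$. The inner states of a shortest path from $x$ to $Z$ lie over $C$ and are not selected, so there are at most $h$ of them. From $x$, the chain therefore enters $Z$ before returning to $x$ with probability at least $p^{h+1}$.

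For a fixed state $x$ with this property, apply the strong Markov property at its successive visits from position $n_0$ on. The probability that the first $\lceil an/k\rceil-1$ returns all occur and avoid $Z$ is at most $(1-p^{h+1})^{an/k-1}$. There are at most $k|C|$ candidates for $x$. Hence
$$\sum_{\pi\in E_n}\mathcal L_{\neg v}(F,\pi)\le k|C|\,(1-p^{h+1})^{an/k-1}.$$

Almost every bounded run satisfies $\pi_n\in E_n$ for all large $n$, if $O$ and $C$ are those of the run, $n_0$ is large enough, and $a<\theta f_C$. Its outcome is $v$. Apply Lemma 3 and let $\theta\to1$ and $a\to f_C$. ∎

**Remark 2.** For $k=1$ the bound is $f_C\ln\frac1{1-p}$, which is exactly the rate of $\gamma$. Theorem 2 thus extends the guarantee of [6] to hidden states. The exponent $(k-1)|C|$ counts the states that may exist beyond the visible ones. It plays the role of the number of extra states in conformance testing [3, 17].

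The bound of Theorem 2 depends on the automaton through $C$. We now remove this dependence. The key is a single finite word that fixes the outcome for all chains that produce only traces of a given BSCC. Its construction follows that of synchronizing words in symbolic dynamics [13].

**Lemma 4.** Let $B$ be a finite BSCC of a system, and let $Y$ be the set of traces of paths in $B$. There are a word $z\in Y$ and a map $\mathrm{out}\colon Q\to\{\mathsf{true},\mathsf{false}\}$ with the following property. If an infinite word starts with $z$, contains $z$ infinitely often, and has all its nonempty finite factors in $Y$, then its outcome from $q$ is $\mathrm{out}(q)$.

*Proof.* For $V\subseteq B$, let $V\cdot o$ be the set of successors of the states in $V$ with observation $o$, and extend this to words. Then $V\cdot u\neq\emptyset$ iff some path starting in $V$ has trace $u$. Let $H$ be the finite graph with vertices $(q,V)$ for $V\neq\emptyset$, and with an edge labelled $o$ from $(q,V)$ to $(\delta(q,o),V\cdot o)$ whenever $V\cdot o\neq\emptyset$.

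Call a word *complete* for a vertex $x$ if it cannot be read from $x$, or if its path from $x$ visits all vertices of some BSCC of $H$. Extensions of complete words are complete. Start with any word of $Y$. As long as it is not complete for some $x$, prolong its path from $x$ into a BSCC and through all vertices of that BSCC. The longer word can be read from $x$, so it belongs to $Y$. This process ends with a word $z\in Y$ that is complete for all vertices.

An infinite word as in the statement can be read from $(q,B)$. After the initial $z$, its path is in a BSCC of $H$ that depends only on $q$. Every later occurrence of $z$ visits all vertices of this BSCC. So the set of automaton states visited infinitely often depends only on $q$. ∎

**Theorem 3.** In every system, on almost every bounded run, the rate is at least $p^D/D$, where $D=k\ell\,2^{k\ell}$ and $\ell$ is the number of observations that occur infinitely often. This bound is independent of $\varphi$ and $\mathcal A$.

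*Proof.* Fix a finite BSCC $B$ of the system with $\ell$ observations, and take $Y$, $z$ and $\mathrm{out}$ from Lemma 4. Fix also a finite $O$, an outcome $v$, an integer $n_0$ and a rational $\theta\in(0,1)$. Let $E_n$ consist of the traces $o_1\cdots o_n\in T_{O,n}$ such that

1. $n\ge n_0$ and $o_{n_0}\cdots o_n\in Y$;
2. an occurrence of $z$ starts at a position $j\ge\theta n$ whose pair $(q,o_j)$ satisfies $\mathrm{out}(q)=v$.

On almost every run that enters $B$, the word $z$ has positive frequency. By Lemma 4, such a run has $\pi_n\in E_n$ for all large $n$, if $O$ is its set of observations, $v$ is its outcome, and it is in $B$ at position $n_0$.

Let $F$ be a fragment over $O$. Call a BSCC of $F$ *tame* if it is not $\{\bot\}$ and all its paths have traces in $Y$. Call a path of $F$ *quiet* if it avoids $\bot$ and all tame BSCCs, and its trace is in $Y$. Subpaths of quiet paths are quiet.

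**Claim 1.** A path counted in $\mathcal L_{\neg v}(F,\pi)$ with $\pi\in E_n$ is quiet between positions $n_0$ and $\lceil\theta n\rceil$.

Otherwise it is in a tame BSCC at position $\lceil\theta n\rceil$, and it reads the occurrence of $z$ from condition 2 inside this BSCC. Almost every continuation then reads $z$ infinitely often, and from position $j$ on it produces only factors in $Y$. By Lemma 4 its outcome is $v$. Since $\bot$ is unreachable, $\neg v$ is not possible at the end of the path, a contradiction.

**Claim 2.** From every state of $F$ there is a path with at most $D$ transitions that is not quiet.

Some path is not quiet: move to a BSCC and, if it is neither $\{\bot\}$ nor tame, continue along a path whose trace is not in $Y$. Take a shortest path that is not quiet. To each proper prefix, with last state $t$ and trace $u$, assign the value $(t,B\cdot u)$. These prefixes are quiet, so $t$ has one of the $\ell$ observations of $B$. Since $|B|\le k\ell$, there are at most $D$ values. The value of a quiet path determines which of its extensions are quiet. By minimality no value repeats, which proves the claim.

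The two claims and the Markov property give
$$\sum_{\pi\in E_n}\mathcal L_{\neg v}(F,\pi)\le(1-p^D)^{\lfloor(\theta n-n_0)/D\rfloor}.$$
This is trivially true when $\theta n<n_0$. Apply Lemma 3 with $r=\theta p^D/D$ and let $\theta\to1$. ∎

### 4.3 The exact rate under full observation

Let $k=1$, and identify states with observations. For a state $s$ of $M$, define
$$\kappa(s)=\min\Big\{\sum_tM(s,t)\ln\frac{M(s,t)}{x_t}\ :\ x_t\ge p,\ \sum_tx_t\le1-p\Big\},$$
where $t$ ranges over the successors of $s$, and $\min\emptyset=\infty$. This is the cost, per visit, of making room for one unseen transition at $s$.

By the log-sum inequality, $\kappa(s)\ge\ln\frac1{1-p}$. Equality holds if all transitions of $s$ have probability at least $p/(1-p)$, by taking $x_t=(1-p)M(s,t)$.

**Theorem 4.** Let $k=1$. On almost every bounded undecided run, with $B$ the BSCC of $M$ that it enters,
$$\lim_{n\to\infty}\frac1n\ln c(\pi_n)=\min_{s\in B}f(s)\,\kappa(s).$$

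*Proof.* Let $O$ be the set of states of the run and $v$ its outcome. Take $n$ so large that $O(\pi_n)=O$, that $\pi_n$ contains all transitions of $B$, and that the run has entered a BSCC of $\mathcal A\otimes M$.

Let $F$ be a fragment over $O$ that generates $\pi_n$ with probability $\Pr_F[\pi_n]>0$. All transitions of $\pi_n$ have probabilities in $[p,1]$, both in $F$ and in $M$. The convergence of the transition frequencies therefore gives, uniformly in $F$,
$$\frac1n\ln\frac{\Pr_M[\pi_n]}{\Pr_F[\pi_n]}=\sum_{s\in B}f(s)\sum_tM(s,t)\ln\frac{M(s,t)}{F(s,t)}+o(1).\tag{1}$$
Every inner sum is nonnegative. Also $\mathcal L_v(\pi_n)\ge\Pr_M[\pi_n,v]=\Pr_M[\pi_n]$. Hence $\mathcal L_v(\pi_n)=e^{o(n)}\Pr_M[\pi_n]$.

Suppose that $\mathcal L_{\neg v}(F,\pi_n)>0$. Then some $s\in B$ has a successor in $F$ that it does not have in $M$. Otherwise the last product state would lie in a BSCC of $\mathcal A\otimes F$ with outcome $v$. The additional transition has probability at least $p$, so the inner sum for $s$ in (1) is at least $\kappa(s)$.

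Conversely, let $s\in B$ with $\kappa(s)<\infty$. In $M|_O$, replace the row of $s$ by a minimizer $(x_t)$ and send the remaining probability to $\bot$. For this fragment the right side of (1) is $f(s)\kappa(s)+o(1)$. The run visits $s$ at some position $n'\ge n$, and $\pi_{n'}$ is not decisive. Following the run to position $n'$ and then moving to $\bot$ thus leads to a witness for $\neg v$.

Together, these bounds show that $\frac1n\ln\big(\mathcal L_v(\pi_n)/\mathcal L_{\neg v}(\pi_n)\big)$ tends to the stated minimum, which is positive. The polynomial penalty does not affect the limit. ∎

This improves the rate $f_C\ln\frac1{1-p}$ of $\gamma$ in both factors. The main gain is that $f(s)$ adds up the frequencies of all product states over $s$, which share one row of transition probabilities.

## 5 Optimality

The competing monitor in the next theorem need not be computable. It may also be tailored to the system on which it is evaluated.

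**Theorem 5.** Let $(\nu',c')$ be sound for finite systems. In every system, almost every run satisfies the following.

(a) If the run is bounded, with $d$ observations and $N=kd$, then $c'(\pi_n)\le(bn+1)^{3N^2+6}\,c(\pi_n)$ for all large $n$.

(b) If the run is unbounded and undecided, then $\sup_nc'(\pi_n)<\infty$.

*Proof.* (a) Fix a finite $O$, and let $N=k|O|$. For $K\ge1$, let $S_{n,K}$ be the set of $\pi\in T_{O,n}$ with $c'(\pi)\ge K$. Soundness in $F^w$ gives
$$\sum_{\pi\in S_{n,K}}\Pr\nolimits_{F^w}[\pi,\neg\nu'(\pi)]\le1/K.$$
Since $\mathcal L_{\neg\nu(\pi)}(\pi)$ is the smaller of the two likelihoods, Lemmas 2 and 1(b) yield
$$\sum_{\pi\in S_{n,K}}\mathcal L_{\neg\nu(\pi)}(\pi)\le\sum_{\pi\in S_{n,K}}\mathcal L_{\neg\nu'(\pi)}(\pi)\le\frac{e\,|\mathcal F_{O,n}|\,|W|}{p^{N|Q|}K}\le\frac{\beta n^{N^2}}K,\tag{2}$$
where $\beta$ does not depend on $n$ or $K$.

Call $\pi\in T_{O,n}$ *exceptional* if $c'(\pi)>n^{N^2+3}\Lambda(\pi)$. Then $\Lambda(\pi)$ is finite. A positive likelihood is at least $p^n$, so $2^j\le\Lambda(\pi)<2^{j+1}$ for some integer $j$ with $0\le j\le n\log_2(1/p)$. For such a trace, Lemma 1(a) gives
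$$\Pr\nolimits_M[\pi]\le2\mathcal L_{\nu(\pi)}(\pi)\le2^{j+2}\mathcal L_{\neg\nu(\pi)}(\pi).$$
By (2) with $K=2^jn^{N^2+3}$, the exceptional traces with this value of $j$ have total probability at most $4\beta/n^3$. Summing over $j$ gives $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely only finitely many $\pi_n$ are exceptional. There are countably many sets $O$, and (a) follows from Definition 5.

(b) Fix $j\ge1$ and $K\geq1$. Let $O$ be the finite set of observations of the states reachable within $j$ steps, and let $F=M|_O$. Let $S$ be the set of traces over $O$ that are not decisive and have a prefix with $c'\ge K$. If an unbounded undecided run has $c'(\pi_n)\ge K$ for some $n\le j$, then its longest prefix over $O$ exists and belongs to $S$.

For each $\sigma\in S$, choose a prefix with $c'\ge K$. Since $\sigma$ is not decisive, there is $w_\sigma\in W$ such that the outcome of $\sigma w_\sigma$ contradicts the verdict of $\nu'$ on this prefix. The event "the longest prefix over $O$ is $\sigma$" has the same probability in $M$ and in $F^{w_\sigma}$. In the latter system it implies an error at level $K$. These events are disjoint for distinct $\sigma$. Grouping them by $w_\sigma$ shows that their total probability in $M$ is at most $|W|/K$. Let $j\to\infty$ and then $K\to\infty$. ∎

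In particular, Theorem 4 gives the best rate that any sound monitor can reach for $k=1$. The next result shows that hidden states have an exponential cost for every sound monitor.

**Proposition 1.** Let $p\le1/2$ and $\varphi=\mathbf{FG}\,P$. Let $M$ be a deterministic cycle through $\ell$ distinct observations satisfying $P$. On its run, every monitor $(\nu',c')$ that is sound for finite systems satisfies
$$c'(\pi_n)\le\big(1-p^{(k-1)\ell+1}\big)^{-\lceil n/\ell\rceil}\quad\text{for all }n.$$

*Proof.* Write the cycle as $(o_0,1),\dots,(o_{\ell-1},1)$, starting at $(o_0,1)$, with indices modulo $\ell$. Put $h=(k-1)\ell$ and $y_j=(o_j,1+\lceil j/\ell\rceil)$ for $0\le j\le h$. Let $y_{h+1}$ be an absorbing state violating $P$. Define $M'$ from $M$ by letting each $y_j$ with $j\le h$ move to $y_{j+1}$ with probability $p$, and to $(o_{j+1},1)$ otherwise.

In $M'$, each visit to $y_0$ starts an attempt to reach $y_{h+1}$, which succeeds with probability $p^{h+1}$. So almost every run violates $\varphi$. Attempts start at least $\ell$ steps apart, and hence
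$$\Pr\nolimits_{M'}[\pi_n]\ge(1-p^{h+1})^{\lceil n/\ell\rceil}.$$
If $\nu'(\pi_n)=\mathsf{true}$, the bound follows from soundness in $M'$. Otherwise soundness in $M$ gives $c'(\pi_n)\le1$. ∎

**Remark 3.** With the DRA of Example 1, this cycle has $|C|=\ell$ and $f_C=1/\ell$. So the bound of Theorem 2 is tight on it up to the factor $k$. Moreover, the bound of Proposition 1 tends to $1$ as $k\to\infty$ or $p\to0$. A monitor that is sound for all $k$, or for all $p$, never has confidence above $1$ on this run.

## 6 Complexity

For general $k$, one can replace each likelihood by its maximum over $\mathcal F_{O,n}$. Each fragment requires a graph analysis of the product and one forward pass over the trace. The total time is $(bn+1)^{O(N^2)}$ times a polynomial in the size of $\mathcal A$.

By Lemma 2, this changes $\Lambda$ by a factor of at most $e$. After a further division by $3$, the resulting score $\tilde c$ satisfies $c/9\le\tilde c\le c$, and the verdict equals $\nu$ whenever $\tilde c\ge1$. Soundness and all rates are therefore preserved.

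For $k=1$ the enumeration is unnecessary. Let $G$ be the graph of the states and transitions of $\pi$, with an edge from the last state to $\bot$ if that state has no successor. Let $G_s$ be $G$ together with the edge $(s,\bot)$.

**Proposition 2.** For $k=1$, the values $\nu(\pi)$ and $c(\pi)$ can be computed exactly in time polynomial in $|\pi|$, $\log b$ and the size of $\mathcal A$.

*Proof.* We claim that a positive $\mathcal L_v(\pi)$ is attained by a fragment whose graph is $G$ or some $G_s$. In an optimal fragment, follow a product path from the end of $\pi$ to a witness for $v$. If the witness is a BSCC without $\bot$, continue through all its transitions.

If this path uses only transitions of $\pi$, then $v$ is also possible with graph $G$. Otherwise, let $s$ be the source of its first other transition. Then $v$ is possible with graph $G_s$. In each row, move the probability of the transitions not in $\pi$ to $\bot$ if the chosen graph has that edge, and to a transition of $\pi$ otherwise. This does not decrease the probability of $\pi$, which proves the claim.

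For each of these $|O(\pi)|+1$ graphs, the possible outcomes are found by graph search, and the rows are optimized separately. A row with transition counts $n_t>0$ maximizes $\prod_tx_t^{n_t}$ subject to $x_t\ge p$ and $\sum_tx_t=1$, or $\sum_tx_t=1-p$ if it has an edge to $\bot$. If this is feasible, the Lagrange conditions give $x_t=\max(p,\eta n_t)$ for a rational $\eta$ that is found by sorting the counts. ∎

The penalty in Definition 5 is large on short traces. For $k=1$ there is a simpler monitor with a small penalty. It applies the union bound of [4] to the states of the system instead of the components of the product.

Suppose that the last state of $\pi$ has occurred before. Let $m'_\pi$ be the least number of times that $\pi$ has left a state of the BSCC of $G$ containing the last state, and let $d=|O(\pi)|$. If only one outcome is possible at the end of $\pi$ in $\mathcal A\otimes G$, the *counting monitor* returns it with confidence
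$$\frac{p}{d(d+1)}\,(1-p)^{-m'_\pi}.$$
In all other cases it returns an arbitrary verdict with confidence $0$.

**Proposition 3.** For $k=1$ the counting monitor is sound. On almost every run that enters a finite BSCC $B$, its verdict is eventually correct and its rate is $\min_{s\in B}f(s)\ln\frac1{1-p}$.

*Proof.* Let $m_i$ be the least integer with $(1-p)^{m_i}\le p/(Ki(i+1))$. Up to a null set, an error at level $K$ on $\pi$ requires that some state of this BSCC of $G$ has a transition not occurring in $\pi$. If it is the $i$-th state discovered by the run, then $i\le d$, and so it has been left at least $m_i$ times.

The $i$-th discovered state has at most $1/p$ transitions. By the strong Markov property, it misses one of them in its first $m_i$ departures with probability at most $p^{-1}(1-p)^{m_i}\le1/(Ki(i+1))$. These bounds sum to $1/K$.

On almost every run entering $B$, the graph $G$ eventually contains all transitions of $B$, and the product run is in a BSCC. From then on only the correct outcome is possible, and $m'_\pi/n\to\min_{s\in B}f(s)$. ∎

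## 7 An illustrative example

We compare the rates on a very simple system. Let $k=1$ and $p=1/5$. The system $M$ has four states, labelled $\emptyset$, $\{P\}$, $\{\mathit{blk}\}$ and $\{\mathit{rst}\}$, and all sixteen transitions have probability $1/4$. The formulas also use propositions $\mathit{end},A_1,\dots,A_m$, which never hold in $M$. We take $\Sigma=2^{AP}$.

**Theorem 6.** For every $m\ge1$ there is a formula $\varphi_m$ of length $O(m)$ such that, for every DRA for $\varphi_m$ and almost every run of $M$,

- our monitor and the counting monitor have rate $\frac14\ln\frac54$;
- the score $\gamma$ has rate at most $(3/4)^J\ln\frac54$, where $J=2^{2^m-1}$.

*Proof.* A *block* is a position labelled $\mathit{blk}$. Its *value* is the binary number spelled by $P$ at the next $m$ positions, most significant bit first. As in the lower bound of Kupferman and Vardi [11], we compare blocks with a number supplied only in the future. Its bits are $\mathbf FA_1,\dots,\mathbf FA_m$.

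Put $\mathit{eq}_{m+1}=\mathsf{true}$ and $\mathit{gt}_{m+1}=\mathsf{false}$. For $j\le m$, put
$$\begin{aligned}\mathit{eq}_j&=(P\leftrightarrow\mathbf FA_j)\wedge\mathbf X\,\mathit{eq}_{j+1},\\ \mathit{gt}_j&=(P\wedge\neg\mathbf FA_j)\vee\big((P\leftrightarrow\mathbf FA_j)\wedge\mathbf X\,\mathit{gt}_{j+1}\big).\end{aligned}$$
Let $\mathit{eq}=\mathit{blk}\wedge\mathbf X\,\mathit{eq}_1$ and $\mathit{gt}=\mathit{blk}\wedge\mathbf X\,\mathit{gt}_1$. Let $\mathit{top}=\mathit{blk}\wedge\mathbf X(P\wedge\mathbf X(P\wedge\cdots))$, with $m$ copies of $P$. Define
$$\psi=\neg\mathit{rst}\wedge\big(\mathit{gt}\to\mathbf X(\neg\mathit{gt}\ \mathbf U\ \mathit{eq})\big),\qquad\varphi_m=\mathbf F\Big(\mathit{rst}\wedge\mathbf X\big(\mathit{top}\wedge(\psi\ \mathbf U\ \mathit{end})\big)\Big).$$

For $0\le i<2^m$, let $w_i$ be the constant infinite word whose letter consists of $\mathit{end}$ and those $A_j$ for which bit $j$ of $i$ is $1$. Call a trace $\pi$ of $M$ *perfect* if $\pi w_i\models\varphi_m$ for all $i$. Equivalently, $\pi$ contains $\mathit{rst}$, and its part after the last $\mathit{rst}$ has two properties:

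1. it starts with a block of value $2^m-1$;
2. for every $i$, each block of value greater than $i$ is followed by a block of value $i$, with no block of value greater than $i$ in between.

By property 2, this part has at least twice as many blocks of value at least $i$ as of value at least $i+1$. By property 1, it thus has at least $J$ blocks. So the last $J$ states of a perfect trace all differ from $\mathit{rst}$.

Perfect traces exist. Start with one block of value $2^m-1$. For $i=2^m-2,\dots,0$, insert a block of value $i$ after each block present. Write each block as $\mathit{blk}$ followed by its $m$ bits. Every trace that ends with $\mathit{rst}$ followed by this sequence is perfect. Hence almost every run has infinitely many perfect prefixes.

Every run of $M$ violates $\varphi_m$, since $\mathit{end}$ never holds. Every trace of $M$ extends to a perfect one, so every run is undecided. We have $f(s)=1/4$ for all $s$, and $\kappa(s)=\ln\frac54$ because $1/4=p/(1-p)$. Theorem 4 and Proposition 3 give the first claim.

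In any DRA for $\varphi_m$, the state reached after $\pi$ determines whether $\pi$ is perfect. So, almost surely, some recurring pair occurs only immediately after perfect prefixes. Its frequency is at most $(3/4)^J$. Since $\gamma$ has rate $f_C\ln\frac54$, the second claim follows. ∎

The gap is not only asymptotic. On $M$, the counting monitor reaches confidence $K$ after $O(1+\log K)$ expected steps, independently of $m$. In contrast, one of the first $n$ prefixes is perfect with probability at most $n(3/4)^J$. Visiting a whole BSCC of the product, which the stopping rule of [4] is designed to certify, therefore takes at least $\frac12(4/3)^J$ steps with probability at least $1/2$.

Three exponentials are also the most that can be lost on a fixed system when the DRA has doubly exponential size. Indeed, for $k=1$ some pair of $C$ has frequency at least $1/|C|$, and every other pair is reachable from it in fewer than $|C|$ steps. Hence $f_C\ge p^{|C|}/|C|$.

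## 8 Conclusion

Given a lower bound on the transition probabilities and a bound on the number of states per observation, every LTL formula has a monitor whose confidence bounds the probability of error. If unseen observations can carry any label, this confidence almost surely diverges wherever that of another sound monitor does, and on bounded runs it grows at the optimal exponential rate.

Several questions remain open. For $k\ge2$, the formula-independent lower bound of Theorem 3 is doubly exponentially small in $k\ell$, while the upper bound of Proposition 1 is only singly exponentially small. We also do not know whether the optimal rate can be reached in polynomial time for $k\ge2$. Finally, Theorem 5(b) concerns monitors that are sound for all finite systems. It leaves room for monitors that exploit a known structure, such as the probabilistic pushdown systems suggested in [6].

## References

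1. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
2. A. Bauer, M. Leucker, C. Schallhart. Runtime verification for LTL and TLTL. *ACM Trans. Softw. Eng. Methodol.* 20(4), 2011.
3. T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Trans. Softw. Eng.* 4(3), 1978.
4. P. Daca, T. A. Henzinger, J. Křetínský, T. Petrov. Faster statistical model checking for unbounded temporal properties. *ACM Trans. Comput. Log.* 18(2), 2017.
5. O. Darwin, S. Kiefer. On the sequential probability ratio test in hidden Markov models. arXiv:2207.14088, 2022.
6. J. Esparza, V. Fischer. Runtime verification for LTL in stochastic systems. arXiv:2508.07963, 2025.
7. J. Esparza, V. P. Grande. Black-box testing liveness properties of partially observable stochastic systems. *ICALP*, 2023.
8. J. Esparza, S. Kiefer, J. Křetínský, M. Weininger. Enforcing ω-regular properties in Markov chains by restarting. *CONCUR*, 2021.
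9. K. Gondi, Y. Patel, A. P. Sistla. Monitoring the full range of ω-regular properties of stochastic systems. *VMCAI*, 2009.
10. S. Kiefer, A. P. Sistla. Distinguishing hidden Markov chains. *LICS*, 2016.
11. O. Kupferman, M. Y. Vardi. From linear time to branching time. *ACM Trans. Comput. Log.* 6(2), 2005.
12. M. Kurečka, R. Andriushchenko, M. Češka, N. Paoletti, P. Novotný. Anytime-valid monitoring of robust stochastic models. arXiv:2610.26193, 2026.
13. D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.
14. J. R. Norris. *Markov Chains.* Cambridge University Press, 1997.
15. A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587, 2026.
16. Yu. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23(3), 1987.
17. M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics* 9(4), 1973.
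18. L. Wasserman, A. Ramdas, S. Balakrishnan. Universal inference. *Proc. Natl. Acad. Sci. USA* 117(29), 2020.
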